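# No-Ricochet Theorems for Continuous Variable Quantum Compiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** On qubits, a trial circuit $V$ can be compared with a target $U$ in series, by applying $V^\dagger U$, or in parallel, by applying $U\otimes V^*$ to Bell pairs. Volkoff, Holmes and Sornborger carried both tests over to continuous variables using two-mode squeezed states. Here we determine how far the parallel, or ricocheted, test can be improved. For centered Gaussian targets with squeezing parameters $s_1\ge\dots\ge s_m$, it accepts a perfect compilation with probability $\prod_j\operatorname{sech}^2s_j$, however strongly the probe is squeezed. We find the exact worst-case optimum over all overlap tests, which is larger by at most a factor $\cosh^2s_1$. For squeezers placed between random number-conserving unitaries, twice this optimum bounds the mean contrast of every one-round test. Finally, we consider black boxes $U$ and $V^*$ that change $N+m$, where $N$ is the photon number, by at most a factor $\lambda$. Up to a factor $O(\lambda)$, we determine how many adaptive rounds are needed to distinguish $V=U$ from a $V$ whose series cost is at least $1/2$ at every probe squeezing. Even with unlimited probe energy, this number is exponential in $m$ for every fixed $\lambda>1$, and is $\Theta(\lambda^m)$ for fixed $1<\lambda<2$. Two shots of the series test suffice.

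## I. Introduction

Variational quantum compiling trains a circuit $V$ to reproduce a target unitary $U$, using a cost measured on quantum hardware. In discrete variable (DV) systems, the standard cost can be measured with either the inverse $V^\dagger$ or the complex conjugate $V^*$ [1]. The second option lets the two circuits run side by side. It relies on the ricochet property of Bell states, which moves an operator from one half of the state to the other.

Volkoff, Holmes and Sornborger [2] introduced continuous variable (CV) versions of both costs, with two-mode squeezed states (TMSS) as probes. CV compiling has since been studied on photonic hardware [3, 4]. Ref. [2] notes that the ricochet property is only approximate at finite probe squeezing $r$, and states that the two costs coincide as $r\to\infty$. Its supporting calculation treats unitaries on a Fock space of fixed finite dimension. One may therefore ask how much squeezing a general target requires, and whether another probe or measurement would do better.

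In this paper, we show that the ricochet meets an obstruction that no amount of probe energy removes. We prove three "No-Ricochet" theorems, for increasingly general tests.

The first concerns overlap tests of centered Gaussian targets. A single squeezer already separates the two costs of Ref. [2] at $r\to\infty$, and we compute the best worst-case acceptance probability over all probes. The second allows any measurement after one use of $U\otimes V^*$, for targets made of squeezers and random number-conserving unitaries.

The third, our main result, allows adaptive black-box use of $U$ and $V^*$. For unitaries with a fixed bound on their energy gain, it gives exponential upper and lower bounds on the number of rounds needed for equality testing, and these match up to a constant. Thus inverse and conjugate access, which are interchangeable in the DV test, are exponentially separated in the CV setting.

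The qualitative form of the first theorem has precedents in harmonic analysis. Almost invariant states of $U\otimes U^*$ characterize amenable representations [5], and the expansion of phase space under Gaussian unitaries underlies quantum Margulis expanders [6]. The upper bound in that theorem is an instance of Herz's majorization principle [7].

In query complexity, inverse queries [8] and conjugate queries [9] are each known to give exponential advantages for other tasks. The cost of conjugating an unknown isometry is studied in Ref. [10]. We know of no earlier exponential lower bound for equality testing from $U$ and $V^*$ when the two unitaries are far apart at every energy scale. Our proof uses the path-recording method of Ma and Huang [11] and the restriction to distinct outputs of Ref. [12]. Recording methods were extended to conjugate queries in Ref. [13]. What we add is a hard ensemble that exists only in infinite dimensions, and an analysis sharp enough to meet the upper bounds.

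Section II fixes notation and recalls the cost functions. Section III treats one-round tests, and Section IV treats adaptive protocols. Section V discusses the scope of the results. Three technical steps are proved in the appendices.

## II. Background

### A. Discrete variable ricochet

For a Hilbert–Schmidt operator $F$, write $|F\rangle\!\rangle=\sum_{x,y}F_{xy}|x\rangle_A|y\rangle_B$. Then

$$
(U\otimes V^*)|F\rangle\!\rangle=|UFV^\dagger\rangle\!\rangle .\tag{1}
$$

In dimension $d$, the Bell state $|\mathbb I\rangle\!\rangle/\sqrt d$ returns to itself under $U\otimes V^*$ with probability $|\operatorname{Tr}V^\dagger U|^2/d^2$. A constant number of shots therefore distinguishes $V=U$ from any $V$ whose Hilbert–Schmidt cost $1-|\operatorname{Tr}V^\dagger U|^2/d^2$ is at least $1/2$.

### B. Continuous variable costs

From now on, $A$ and $B$ each consist of $m$ modes, and conjugation is taken in the Fock basis. Let $P_N$ project onto the $N$-photon sector $\mathcal H_N$, of dimension $d_N=\binom{N+m-1}{m-1}$. The TMSS is $|\sqrt{\rho_r}\rangle\!\rangle$, where

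$$
\rho_r=\sum_Np_NP_N,\qquad p_N=\operatorname{sech}^{2m}r\,\tanh^{2N}r .
$$

The Loschmidt echo cost and the ricocheted cost are

$$
C_{\mathrm{LE},r}(V,U)=1-|\operatorname{Tr}\rho_rV^\dagger U|^2,\qquad
C_{\mathrm R,r}(V,U)=1-|\langle\!\langle\sqrt{\rho_r}|U\otimes V^*|\sqrt{\rho_r}\rangle\!\rangle|^2 .\tag{2}
$$

The displayed echo cost in Ref. [2] has $UV^\dagger$ in place of $V^\dagger U$. We use the order in Eq. (2), which gives the overlap of the two output states. Our adaptive lower bound holds for both orders.

All tests below may use an arbitrary reference system $R$, and no energy constraint is imposed. We write $\|\cdot\|_p$ for Schatten norms. A *scrambler* is a random unitary $\bigoplus_NW_N$ whose blocks are independent and Haar distributed on the sectors $\mathcal H_N$.

## III. No-Ricochet theorems for cost functions

### A. Gaussian targets and overlap tests

Let $S$ be a product of single-mode squeezers with parameters $s_1\ge\dots\ge s_m\ge0$. Its symplectic matrix is $Z=\bigoplus_j\operatorname{diag}(e^{s_j},e^{-s_j})$. Let $\mathcal G_s$ be the set of unitaries $O_1SO_2$, where $O_1,O_2$ are passive linear optical unitaries. Up to a phase, every centered Gaussian unitary has this form.

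An *overlap test* prepares a unit vector $\psi$ on $ABR$, applies $U\otimes V^*$, and projects onto a unit vector $\psi'$. Its performance is governed by

$$
\varphi=\mathbb E_v\,|Zv|^{-m},\tag{3}
$$

where $v$ is uniform on the unit sphere of $\mathbb R^{2m}$. In Appendix A we show that

$$
\prod_{j=1}^m\operatorname{sech}s_j\;\le\;\varphi\;\le\;\prod_{j=2}^m\operatorname{sech}s_j .\tag{4}
$$

**Theorem 1.** *For every $U\in\mathcal G_s$ and every $r\ge0$,*

$$
C_{\mathrm R,r}(U,U)=1-\prod_{j=1}^m\operatorname{sech}^2s_j .\tag{5}
$$

*Over all overlap tests,*

$$
\sup_{\psi,\psi'}\ \min_{U\in\mathcal G_s}\ |\langle\psi'|U\otimes U^*\otimes\mathbb I_R|\psi\rangle|=\varphi .\tag{6}
$$

*Proof.* The Weyl transform maps Hilbert–Schmidt operators unitarily onto $L^2(\mathbb R^{2m})$. It turns $U\otimes U^*$ into $f\mapsto f\circ L^{-1}$, where $L$ is the symplectic matrix of $U$. The TMSS becomes a normalized isotropic Gaussian. Whatever its width, its overlap with its image is $\det[(\mathbb I+Z^2)/2]^{-1/2}=\prod_j\operatorname{sech}s_j$. This proves Eq. (5).

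General vectors $\psi,\psi'$ become functions $f,f'$ with values in the reference space. Since $\det L=1$, the inequality of arithmetic and geometric means bounds the overlap by

$$
\int\|f'(Lz)\|\,\|f(z)\|\,dz
\le\frac12\int\|f(z)\|^2\frac{|z|^m}{|Lz|^m}\,dz+\frac12\int\|f'(z)\|^2\frac{|z|^m}{|L^{-1}z|^m}\,dz .
$$

Average over Haar random $O_1,O_2$. Passive transformations act transitively on spheres, and $Z^{-1}$ has the same singular values as $Z$. Both ratios therefore average to $\varphi$, which proves the upper bound.

For the lower bound, take $t>s_1$. Let $\psi_t$ correspond to the normalized function that is proportional to $|z|^{-m}$ on $1\le|z|\le e^t$ and vanishes elsewhere. Polar coordinates give, for every $U\in\mathcal G_s$,

$$
\langle\psi_t|U\otimes U^*|\psi_t\rangle
=\mathbb E_v\Big[|Zv|^{-m}\Big(1-\frac{\big|\ln|Zv|\big|}{t}\Big)\Big]
\ge\Big(1-\frac{s_1}t\Big)\varphi .
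$$

Let $t\to\infty$. ∎

Since $C_{\mathrm{LE},r}(U,U)=0$, Eq. (5) shows that the two costs have different limits whenever $s_1>0$. The normalized ricocheted cost of Ref. [2] remains faithful, but the probability by which it divides at $V=U$ is $\prod_j\operatorname{sech}^2s_j$.

By Eq. (4), the best possible probe recovers at most the loss due to one mode. For example, with twenty modes squeezed by 10 dB each, every overlap test accepts some perfect compilation with probability below $10^{-9}$.

An exponential loss remains if $U^*$ is replaced by any other partner.

**Corollary 1.** *For every unit vector $\psi$ on $AB$ there is a $U\in\mathcal G_s$ such that $|\langle\psi|U\otimes Y|\psi\rangle|^2\le\varphi$ for all unitaries $Y$ on $B$.*

*Proof.* Let $\rho$ be the marginal on $A$. Uhlmann's theorem and Hölder's inequality give

$$
|\langle\psi|U\otimes Y|\psi\rangle|^2\le\|\rho^{1/2}U\rho^{1/2}\|_1^2\le\|\rho^{1/4}U\rho^{1/4}\|_2^2=\langle\!\langle\sqrt\rho|U\otimes U^*|\sqrt\rho\rangle\!\rangle .
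$$

Now apply Eq. (6). ∎

### B. Arbitrary measurements

A *one-round cost* $C(V,U)$ is the probability of a fixed measurement outcome on $ABR$, after $U\otimes V^*$ has acted once on a fixed state. This includes the local ricocheted cost of Ref. [2] and tests based on photon counting. The next theorem shows that $\varphi$ controls all such costs, once the interferometers around the squeezers are replaced by scramblers.

**Theorem 2.** *Let $U=WSW_0$ and $V=W'SW_0$, where $W,W',W_0$ are independent scramblers. Then $\mathbb E\,C_{\mathrm{LE},r}(V,U)\ge1-\varphi^2$ for every $r$, whereas every one-round cost satisfies*

$$
|\mathbb E\,C(V,U)-\mathbb E\,C(U,U)|\le2\varphi^2 .\tag{7}
$$

*For $m\ge2$, the supremum of the left side over one-round costs is at least $\varphi^2$.*

*Proof.* Let $\Phi_N=|P_N\rangle\!\rangle\langle\!\langle P_N|/d_N$, and define

$$
\Delta=\sum_N\Phi_N,\qquad \Lambda=\sum_N\frac{P_N\otimes P_N}{d_N}.
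$$

Vectors in the range of $\Delta$ are fixed by $O\otimes O^*$ for passive $O$. Hence Theorem 1 gives $\|\Delta(S\otimes S^*)\Delta\|\le\varphi$. For a Hilbert–Schmidt operator of the form $F=\sum_Nc_NP_N$, the triangle inequality gives $\|P_NSFS^\dagger P_N\|_1\le\operatorname{Tr}P_NS|F|S^\dagger$. Therefore

$$
\sum_N\frac{\|P_NSFS^\dagger P_N\|_1^2}{d_N}\le\big\|\Delta(S\otimes S^*)\,\big||F|\big\rangle\!\big\rangle\big\|^2\le\varphi^2\|F\|_2^2 .\tag{8}
$$

The first claim follows from Eq. (8), because $\mathbb E|\operatorname{Tr}\rho_rV^\dagger U|^2=\sum_N\|P_NS\rho_rS^\dagger P_N\|_2^2/d_N$.

Put $G_{NN'}=P_N\otimes P_{N'}-\delta_{NN'}\Phi_N$. The nonzero $G_{NN'}$ project onto inequivalent nontrivial irreducible components of $W\otimes W^*$. By Schur's lemma, averaging over $W\otimes W^*$ is the channel

$$
\mathcal T(\sigma)=\Delta\sigma\Delta+\sum_{G_{NN'}\ne0}\frac{G_{NN'}}{\operatorname{Tr}G_{NN'}}\otimes\operatorname{Tr}_{AB}(G_{NN'}\sigma).
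$$

Averaging over $W\otimes W'^*$ instead gives

$$
\mathcal D(\sigma)=\sum_{N,N'}\frac{P_N\otimes P_{N'}}{d_Nd_{N'}}\otimes\operatorname{Tr}_{AB}[(P_N\otimes P_{N'})\sigma].
$$

Both states dominate $\sum_{N,N'}(d_Nd_{N'})^{-1}G_{NN'}\otimes\operatorname{Tr}_{AB}(G_{NN'}\sigma)$, whose trace is at least $1-\operatorname{Tr}(\Delta+\Lambda)\sigma$. The left side of Eq. (7) is thus at most $\operatorname{Tr}(\Delta+\Lambda)\sigma$, where $\sigma$ results from applying $\mathcal T$ and then $S\otimes S^*$ to the probe.

After $\mathcal T$, the marginal on $AB$ is a mixture of two kinds of states. The first kind consists of unit vectors $|F\rangle\!\rangle$ in the range of $\Delta$. For these, $\Delta$ contributes at most $\varphi^2$, and so does $\Lambda$ by Eq. (8).

The second kind consists of the normalized $G_{NN'}$. For any product state $\alpha\otimes\beta$,

$$
\operatorname{Tr}\Delta(\alpha\otimes\beta)\le\operatorname{Tr}\Lambda(\alpha\otimes\beta)=\sum_N\frac{\operatorname{Tr}(P_N\alpha)\operatorname{Tr}(P_N\beta)}{d_N}.
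$$

By Cauchy–Schwarz and Eq. (8), the input $P_N\otimes P_{N'}/(d_Nd_{N'})$ therefore contributes at most $2\varphi^2/\sqrt{d_Nd_{N'}}$. The normalized $G_{NN'}$ equals this input if $N\ne N'$. If $N=N'$, then $d_N\ge2$, and the normalized $G_{NN}$ is at most $4/3$ times this input. Every contribution is at most $2\varphi^2$, which proves Eq. (7).

For the last claim, use the overlap test with $\psi=\psi'=\psi_t$. This vector lies in the range of $\Delta$, since its Weyl symbol is radial. Its acceptance probability at $V=U$ tends to $\varphi^2$. For independent $W'$, its mean acceptance probability is at most $\sum_N\langle\psi_t|\Phi_N|\psi_t\rangle/d_N^2$. This tends to zero, because $\psi_t\to0$ weakly and $d_N\to\infty$. ∎

## IV. No-Ricochet theorem for adaptive protocols

### A. Unitaries of bounded gain

Theorem 2 leaves open whether repeated, coherent use of the two devices could restore the signal. A *$k$-round protocol* prepares a state on $ABR$, applies $U\otimes V^*$ a total of $k$ times with arbitrary fixed unitaries on $ABR$ in between, and measures. The reference system accounts for intermediate measurements, feedback and quantum memory.

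To obtain a finite answer, we limit how much the devices can change the energy. Fix $m\ge2$ and $\lambda\ge1+1/m$, and set

$$
N^+=\lfloor\lambda(N+m)\rfloor-m,\qquad h=\binom{\lfloor\lambda m\rfloor}{m}.
$$

We say that $U$ has *gain at most $\lambda$* if $P_{N'}UP_N=P_NUP_{N'}=0$ whenever $N'>N^+$.

The *comparison problem* is to decide, for $U$ and $V$ of gain at most $\lambda$, between

$$
V=U\qquad\text{and}\qquad C_{\mathrm{LE},r}(V,U)\ge\tfrac12\ \text{ for every }r\ge0,\tag{9}
$$

given that one of the two holds. The second alternative makes the unitaries far apart at every energy scale. Two shots of the echo test, at any $r$, solve the problem with probability at least $3/4$.

**Theorem 3.** *Let $m\ge2$ and $\lambda\ge1+1/m$. Let $k_*$ be the least $k\ge1$ for which a $k$-round protocol solves the comparison problem with probability at least $2/3$. Then, for an absolute constant $c$,*

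$$
\frac1{600\lambda}\min\{\lambda^m,\sqrt h\}\;\le\;k_*\;\le\;c\,\min\{\lambda^m,\sqrt h\}.\tag{10}
$$

For fixed $\lambda>1$, Stirling's formula gives $h^{1/m}\to\lambda^\lambda/(\lambda-1)^{\lambda-1}$. This limit always exceeds $\lambda$, and it exceeds $\lambda^2$ exactly when $\lambda<2$. As $m\to\infty$, we thus have $k_*=\Theta(\lambda^m)$ for $1<\lambda<2$ and $k_*=\Theta(\sqrt h)$ for $\lambda>2$.

We prove the upper bound first, because it supplies a corrected cost function.

### B. Upper bound

*An exact ricocheted cost.* Let $P_{\le N}=\sum_{N'\le N}P_{N'}$, which has rank $h_N=\binom{N+m}{m}$. Since $p_N$ is nonincreasing,

$$
\rho_r=\sum_Nw_N\frac{P_{\le N}}{h_N},\qquad w_N=(p_N-p_{N+1})h_N,
$$

and $(w_N)$ is a probability distribution. Put $g_N=\sqrt{h_{N^+}/h_N}$ and $\gamma_r=\sum_Nw_Ng_N$. Define the unit vectors

$$
|\psi\rangle=\sum_N\sqrt{\frac{w_Ng_N}{\gamma_rh_N}}\,|P_{\le N}\rangle\!\rangle|N\rangle_R,\qquad
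|\psi'\rangle=\sum_N\sqrt{\frac{w_Ng_N}{\gamma_rh_{N^+}}}\,|P_{\le N^+}\rangle\!\rangle|N\rangle_R .
$$

The gain condition gives $P_{\le N^+}UP_{\le N}=UP_{\le N}$. By Eq. (1),

$$
|\langle\psi'|U\otimes V^*\otimes\mathbb I_R|\psi\rangle|^2=\frac{1-C_{\mathrm{LE},r}(V,U)}{\gamma_r^2}.\tag{11}
$$

This parallel test reproduces the echo cost exactly, up to a known attenuation. We have $g_N\to\lambda^{m/2}$ as $N\to\infty$, and each $w_N$ tends to zero as $r\to\infty$. Hence $\gamma_r^2\to\lambda^m$.

The two alternatives in Eq. (9) give acceptance probabilities $\gamma_r^{-2}$ and at most $\gamma_r^{-2}/2$. For large $r$, a Chernoff bound shows that $O(\lambda^m)$ repetitions distinguish them.

*A vacuum test.* The states $u=U|0\rangle$ and $v=V|0\rangle$ lie in a known space of dimension $h_{0^+}=h$. The promise at $r=0$ says that $|\langle u|v\rangle|^2$ is either $1$ or at most $1/2$.

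Anshu, Landau and Liu [14] show that the squared overlap of two $h$-dimensional pure states can be estimated to additive error $\epsilon$, with probability $2/3$, from $O(\max\{\epsilon^{-2},\sqrt h/\epsilon\})$ copies of each. Their protocol uses shared randomness and measures the copies of the two states separately. We can prepare $v^*=V^*|0\rangle$, and conjugating the measurement on that side reproduces the statistics of $v$. Thus $O(\sqrt h)$ rounds also suffice.

### C. Lower bound

The hard instances send almost all of each sector into a much larger sector. Any Bell pairs supplied by the protocol then occupy a small, unknown part of the output space.

*The ensemble.* The map $N\mapsto N^+$ is strictly increasing and satisfies $N^+>N$. Moreover,

$$
\frac{d_{N^+}}{d_N}=\prod_{i=1}^{m-1}\frac{N^++i}{N+i}\ge\Big(\frac{N^++m}{N+m}\Big)^{m-1}\ge\Big(\lambda-\frac1m\Big)^{m-1}\ge q:=\frac{\lambda^{m-1}}e .\tag{12}
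$$

Call $N$ a *root* if it is not in the image of this map. Otherwise, write $N^-$ for its preimage. Every non-root sector has dimension at least

$$
D:=d_{0^+}=\frac{mh}{\lfloor\lambda m\rfloor}\ge\frac h\lambda .
$$

Fix an isometry $J$ with $J\mathcal H_N\subset\mathcal H_{N^+}$ for all $N$. Define orthogonal decompositions $\mathcal H_N=K_N^\uparrow\oplus K_N^\downarrow$ recursively, by setting $K_N^\downarrow=0$ for roots and $K_{N^+}^\downarrow=JK_N^\uparrow$. Let $T$ act as $J$ on $K^\uparrow=\bigoplus_NK_N^\uparrow$ and as $J^\dagger$ on its orthogonal complement. Then $T$ is a self-adjoint unitary, and $\dim K_N^\downarrow\le d_N/q$.

Our ensemble is

$$
U=WTW_0,\tag{13}
$$

with independent scramblers $W,W_0$. Every member has gain at most $\lambda$. We compare two experiments: $V=U$, and $V$ an independent sample.

*Independent samples satisfy the promise.* Let $t_N=\operatorname{Tr}(P_NV^\dagger U)/d_N$. Averaging first over the input scrambler of $U$, and then over the two output scramblers, gives

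$$
\mathbb E|t_N|^2=\frac{\mathbb E\operatorname{Tr}(UP_NU^\dagger\,VP_NV^\dagger)}{d_N^3}
=\frac1{d_N^3}\Big[\frac{(\dim K_N^\uparrow)^2}{d_{N^+}}+\frac{(\dim K_N^\downarrow)^2}{d_{N^-}}\Big]\le\frac2{q\,d_N^2}.
$$

The second term in brackets is absent for roots. Since $d_N\ge N+1$, Markov's inequality shows that all $|t_N|^2\le1/2$, except with probability $7/q$. For every $r$, the number $\operatorname{Tr}\rho_rV^\dagger U$ is a convex combination of the $t_N$.

The ensemble is invariant under taking adjoints, so the same argument applies to $UV^\dagger$. The second alternative of Eq. (9) therefore holds for both orders, except with probability $14/q$.

*A change of variables.* Put

$$
\widehat W=JW_0^\dagger J^\dagger+\mathbb I-JJ^\dagger,\qquad X=\widehat WTW_0,\qquad K=W_0^\dagger K^\uparrow .
$$

The unitary $\widehat W$ preserves every sector, so $W\widehat W^\dagger$ is a scrambler independent of $W_0$. Renaming this scrambler $W$, we have $U=WX$. If $P_K$ projects onto $K$, then

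$$
XP_K=JP_K,\qquad \mathbb E(\mathbb I-P_K)\le\mathbb I/q .\tag{14}
$$

Write $V=W'X'$ in the same way, with subspace $K'$. The primed objects equal the unprimed ones in the first experiment, and are independent of them in the second.

*Recording the calls.* Regard a round as an $A$-call followed by a $B$-call. Following Ref. [11], we replace the output scramblers by a memory that stores their inputs.

A *record* is a finite set of triples $(y,g,x)$. The label $y$ and the content $x$ are Fock basis states of the same sector, and the tag $g$ is $A$ or $B$. All labels in a record must be distinct. Records form an orthonormal basis of the memory, which starts in the empty record. For $x\in\mathcal H_N$, define

$$
\Gamma_g|x\rangle|\mathcal R\rangle=d_N^{-1/2}\sum_y|y\rangle\,|\mathcal R\cup\{(y,g,x)\}\rangle,\tag{15}
$$

where $y$ runs over the basis states of $\mathcal H_N$ that are not yet labels of $\mathcal R$. Distinct basis vectors have orthogonal images. Hence $\Gamma_g^\dagger\Gamma_g$ is diagonal with entries $1-n_N/d_N$, where $n_N$ counts the labels of $\mathcal R$ in sector $N$.

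Let $\Psi$ be the final vector of protocol and memory when $U$ and $V^*$ are replaced by $\Gamma_AX$ and $\Gamma_BX'^*$. Define $\Psi_0$ in the same way, with $J$ in place of both $X$ and $X'$. The vector $\Psi_0$ is not random, and it is the same in both experiments. Since $J$ maps into non-root sectors,

$$
\|\Psi\|\le1,\qquad 1\ge\|\Psi_0\|^2\ge1-\delta,\qquad\delta:=2k^2/D .\tag{16}
$$

The records with a given tagged label set $Y$ span a content space $\bigotimes_{y\in Y}\mathcal H_{N(y)}$, where $N(y)$ is the photon number of $y$. Call a vector in this space *traceless* if it is annihilated by each contraction $\sum_x\langle x|\langle x|$ of an $A$-content with a $B$-content in the same sector. Let $\Pi$ be the memory projector that vanishes if some label lies in a root sector, and otherwise projects onto the traceless vectors.

We need two lemmas, proved in Appendices B and C. The first says that both experiments contain the traceless part of the recorded state.

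**Lemma 1.** *Suppose $D\ge2k$, and fix $X,X'$. Let $\sigma$ be the final state of the protocol, averaged over $W,W'$. Whether $W'=W$ or $W'$ is independent of $W$,*

$$
\sigma\ge(1-\delta)\operatorname{Tr}_{\mathrm{mem}}\big(\Pi|\Psi\rangle\langle\Psi|\Pi\big).
$$

The second says that contents confined to a small subspace are nearly traceless. Its leading term is linear in the number of tensor factors, which is what makes Theorem 3 tight.

**Lemma 2.** *Let $\mathcal F\subset\mathbb C^d$ have dimension $f$, and let $d>a+b$. Let $\Pi_0$ project onto the traceless vectors of $(\mathbb C^d)^{\otimes a}\otimes(\mathbb C^d)^{\otimes b}$. Every unit vector $\xi\in\mathcal F^{\otimes a}\otimes(\mathcal F^*)^{\otimes b}$, where $\mathcal F^*$ is the conjugate subspace, satisfies*

$$
\|(\mathbb I-\Pi_0)\xi\|^2\le\frac{a(f+b)}{d-a-b}.
$$

*Comparing the experiments.* We claim that the acceptance probabilities in the two experiments differ by at most

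$$
\frac{20k}q+\frac{22k^2}D .\tag{17}
$$

This is trivial if $D<4k$, so assume $D\ge4k$.

Let $Q$ be the memory projector requiring every $A$-content to lie in $JK$ and every $B$-content to lie in $(JK')^*$. Equation (15) gives $Q\Gamma_A=\Gamma_A(P_{JK}\otimes Q)$, and Eq. (14) gives $P_{JK}X=P_{JK}J$. The corresponding identities hold for $B$. Moving $Q$ back through the protocol yields

$$
Q\Psi=Q\Psi_0 .\tag{18}
$$

The $2k$ contents of $\Psi_0$ lie in the range of $J$ or $J^*$, according to their tags. Since $\Psi_0$ does not depend on $K$ or $K'$, Eq. (14) and a union bound give

$$
\mathbb E\|(\mathbb I-Q)\Psi_0\|^2\le2k/q .\tag{19}
$$

Together with Eqs. (16) and (18), this implies $\mathbb E\|(\mathbb I-Q)\Psi\|^2\le\delta+2k/q$.

In the range of $Q$ there are no labels in root sectors. In each remaining sector, apply Lemma 2 with $\mathcal F=J\mathcal H_{N^-}$, so that $f\le d_N/q$. If the sector holds $a_N$ contents with tag $A$, it contributes at most

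$$
\frac{a_N(d_N/q+k)}{d_N-2k}\le2a_N\Big(\frac1q+\frac kD\Big).
$$

The traceless projectors of different sectors commute, and $\sum_Na_N=k$. Hence $\|(\mathbb I-\Pi)Q\|^2\le2k/q+\delta$, and

$$
\mathbb E\|(\mathbb I-\Pi)\Psi\|^2\le2\|(\mathbb I-\Pi)Q\|^2+2\,\mathbb E\|(\mathbb I-Q)\Psi\|^2\le\frac{8k}q+4\delta .\tag{20}
$$

Let $0\le M\le\mathbb I$ act on the protocol's registers, so that it commutes with $\Pi$ and $Q$. Lemma 1 and Eq. (18) give

$$
\begin{aligned}
\operatorname{Tr}M\sigma&\ge\langle\Psi|M|\Psi\rangle-\|(\mathbb I-\Pi)\Psi\|^2-\delta\\
&\ge\langle\Psi_0|M|\Psi_0\rangle-\|(\mathbb I-Q)\Psi_0\|^2-\|(\mathbb I-\Pi)\Psi\|^2-\delta .
\end{aligned}
$$

By Eqs. (19) and (20), in either experiment

$$
\mathbb E\operatorname{Tr}M\sigma\ge\langle\Psi_0|M|\Psi_0\rangle-\frac{10k}q-5\delta .
$$

Apply this to $M$ in one experiment and to $\mathbb I-M$ in the other. Adding the two inequalities and using Eq. (16) proves Eq. (17).

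A protocol that solves the comparison problem accepts with probability at least $2/3$ in the first experiment, and at most $1/3+14/q$ in the second. Therefore

$$
\frac13\le\frac{34k}q+\frac{22k^2}D ,
$$

so $k\ge\min\{q/204,\sqrt{D/132}\}$. Substituting $q=\lambda^{m-1}/e$ and $D\ge h/\lambda$ completes the proof of Theorem 3. ∎

Since $D\ge q$, Eq. (17) with $k=1$ bounds the mean contrast of every one-round cost on this ensemble by $42/q$. The attenuation $\lambda^{-m}$ reached by Eq. (11) at large $r$ is thus optimal up to a factor $O(\lambda)$.

## V. Discussion

We have bounded how well access to $V^*$ can replace access to $V^\dagger$ in CV compiling. Table I collects the results.

**Table I. No-Ricochet theorems on $m\ge2$ modes, with unrestricted probe energy.**

| Targets | Tests | Optimal performance |
|---|---|---|
| Centered Gaussian, with squeezing $s$ | One round, overlap measurement | Worst-case acceptance probability $\varphi^2$ at $V=U$ |
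| Squeezers between scramblers | One round, any measurement | Mean contrast between $\varphi^2$ and $2\varphi^2$ |
| Gain at most $\lambda$, with promise (9) | Adaptive | $\min\{\lambda^m,\sqrt h\}$ rounds, up to a factor $O(\lambda)$ |

The common cause is amplification. A number-conserving unitary commutes with $\rho_r$ and ricochets exactly. In infinite dimensions, however, a unitary can move almost all of every sector to higher energy. A more energetic probe then meets the same difficulty at a higher scale.

These results concern access to $V^*$. If $V$ itself is available, the echo cost can be measured in parallel on two copies of the probe with the CV SWAP test [15]. Theorem 3 also treats $V^*$ as a black box, and does not restrict an algorithm that uses a classical description of $V$.

Two questions remain open. The ensembles of Theorems 2 and 3 are Haar random within sectors, and we have not shown that short circuits are equally hard. We also do not know the adaptive complexity of the squeezing ensemble of Theorem 2, where the output photon number can leak information about the input scrambler.

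## References

[1] S. Khatri, R. LaRose, A. Poremba, L. Cincio, A. T. Sornborger and P. J. Coles, Quantum-assisted quantum compiling, Quantum **3**, 140 (2019).

[2] T. Volkoff, Z. Holmes and A. Sornborger, Universal compiling and (No-)Free-Lunch theorems for continuous variable quantum learning, arXiv:2105.01049.

[3] T. J. Volkoff, Strategies for variational quantum compiling of a zero-phase beamsplitter on the Xanadu X8 processor, arXiv:2202.01161.

[4] M. A. Feldman *et al.*, Variational optical phase learning on a continuous-variable quantum compiler, arXiv:2502.10242.

[5] M. E. B. Bekka, Amenable unitary representations of locally compact groups, Invent. Math. **100**, 383 (1990).

[6] D. Gross and J. Eisert, Quantum Margulis expanders, Quantum Inf. Comput. **8**, 722 (2008).

[7] C. Herz, Sur le phénomène de Kunze–Stein, C. R. Acad. Sci. Paris Sér. A **271**, 491 (1970).

[8] J. Cotler, T. Schuster and M. Mohseni, Information-theoretic hardness of out-of-time-order correlators, Phys. Rev. A **108**, 062608 (2023).

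[9] E. Tang, J. Wright and M. Zhandry, Conjugate queries can help, arXiv:2510.07622.

[10] S. Yoshida and M. Murao, Optimal complex conjugation of unknown isometry channels, arXiv:2607.29054.

[11] F. Ma and H.-Y. Huang, How to construct random unitaries, arXiv:2410.10116.

[12] T. Metger, A. Poremba, M. Sinha and H. Yuen, Simple constructions of linear-depth t-designs and pseudorandom unitaries, arXiv:2404.12647.

[13] T. Schuster, F. Ma, A. Lombardi, F. Brandão and H.-Y. Huang, Strong random unitaries and fast scrambling, arXiv:2509.26310.

[14] A. Anshu, Z. Landau and Y. Liu, Distributed quantum inner product estimation, Proc. STOC 2022, arXiv:2111.03273.

[15] T. J. Volkoff and Y. Subaşı, Ancilla-free continuous-variable SWAP test, arXiv:2202.09923.

[16] B. Collins and P. Śniady, Integration with respect to the Haar measure on unitary, orthogonal and symplectic group, Commun. Math. Phys. **264**, 773 (2006).

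[17] S. Knabe, Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets, J. Stat. Phys. **52**, 627 (1988).

## Appendix A: Evaluation of the optimal overlap

Let $z\in\mathbb R^{2m}$ have density $\pi^{-m}e^{-|z|^2}$. Its length and direction are independent, so

$$
\int_0^\infty t^{m/2-1}\,\mathbb E\,e^{-t|Zz|^2}\,dt=\Gamma(m/2)\,\mathbb E|z|^{-m}\;\varphi .
$$

Also, $\mathbb E\,e^{-t|Zz|^2}=\prod_j(1+2t\cosh2s_j+t^2)^{-1/2}$. Substitute $t=e^{2u}$ and divide by the same identity for $Z=\mathbb I$. This gives

$$
\varphi=\frac{\int_{\mathbb R}\prod_j(\cosh^2s_j+\sinh^2u)^{-1/2}\,du}{\int_{\mathbb R}\operatorname{sech}^mu\,du}.
$$

The lower bound in Eq. (4) follows from $\cosh^2s_j+\sinh^2u\le\cosh^2s_j\cosh^2u$.

For the upper bound, substitute $\sinh u=\cosh s_1\sinh v$. Then $\cosh^2s_j+\sinh^2u\ge\cosh^2s_j\cosh^2v$. Since $|u|\ge|v|$, we also have $du/dv\le\cosh s_1$. Hence $\varphi\le\cosh s_1\prod_j\operatorname{sech}s_j$.

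## Appendix B: Proof of Lemma 1

*One sector.* Let $W$ be Haar distributed on $U(d)$, with $n=a+b\le d$, and put $\mathsf W=W^{\otimes a}\otimes(W^*)^{\otimes b}$. Let $|\mathbf y\rangle$ be a tensor product of $n$ distinct basis vectors. We first show that

$$
\mathbb E\,\mathsf W^\dagger|\mathbf y\rangle\langle\mathbf y|\mathsf W\;\ge\;\frac{\Pi_0}{d(d+1)\cdots(d+n-1)} .\tag{B1}
$$

The vector $|\mathbf y\rangle$ is traceless, and $\mathsf W$ commutes with $\Pi_0$. The left side is therefore supported on traceless vectors, and it suffices to test it on such a vector $\xi$.

The Weingarten formula [16] states that

$$
\mathbb E\prod_{i=1}^nW_{y_ix_i}\overline{W_{y_i'x_i'}}=\sum_{\pi,\tau\in S_n}\operatorname{Wg}(\pi^{-1}\tau)\prod_i\delta_{y_i,y'_{\pi(i)}}\delta_{x_i,x'_{\tau(i)}} .
$$

Here the matrix $[\operatorname{Wg}(\pi^{-1}\tau)]$ is the inverse of the positive definite matrix $[d^{\#\mathrm{cycles}(\pi^{-1}\tau)}]$. The latter has all row sums equal to $d(d+1)\cdots(d+n-1)$. The least eigenvalue of the Weingarten matrix is thus the reciprocal of this number.

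Apply the formula to $\mathbb E|\langle\mathbf y|\mathsf W|\xi\rangle|^2$. The row indices are distinct, so $\pi$ is the identity. If $\tau\notin S_a\times S_b$, the sum over column indices contracts an $A$-index of $\xi$ with a $B$-index of $\xi$, and vanishes. Since $\operatorname{Wg}$ depends only on cycle type, what remains is

$$
\sum_{\tau\in S_a\times S_b}\operatorname{Wg}(\tau)\langle\xi|\tau\xi\rangle
=\frac1{a!\,b!}\sum_{\pi,\tau\in S_a\times S_b}\operatorname{Wg}(\pi^{-1}\tau)\langle\pi\xi|\tau\xi\rangle ,
$$

where permutations act on tensor factors. The least eigenvalue of a principal submatrix is at least that of the full matrix. This proves Eq. (B1).

Equation (B1) also holds if the last $b$ factors use an independent unitary. To see this, apply the cases $(a,0)$ and $(0,b)$, where $\Pi_0=\mathbb I$, and take their tensor product.

*The protocol.* Let $Y$ consist of $2k$ distinct labels, $k$ with each tag, and let $\mathbf x=(x_y)_{y\in Y}$ list their contents. Assign the labels bijectively to the calls, respecting tags. Replace the call assigned to $y$ by $|y\rangle\langle x_y|X$ or $|y\rangle\langle x_y|X'^*$, according to its tag. Let $\psi_{Y,\mathbf x}$ be the sum of the resulting final vectors over all assignments. With $d_Y=\prod_{y\in Y}d_{N(y)}$, Eq. (15) gives

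$$
\Psi=\sum_{Y,\mathbf x}d_Y^{-1/2}\,\psi_{Y,\mathbf x}\otimes|Y,\mathbf x\rangle .\tag{B2}
$$

In the true experiment, replace $(W,W')$ by $(\Theta W,\Theta W')$, where $\Theta$ is diagonal in the Fock basis with independent uniform phases $e^{i\theta_y}$. In both cases this preserves the distribution. Consider the Fourier coefficient of the final vector at the character

$$
\exp\Big(i\sum_{y\in Y_A}\theta_y-i\sum_{y\in Y_B}\theta_y\Big),
$$

where $Y_A$ and $Y_B$ are the labels with each tag. There are only $k$ calls of each kind, so only terms whose output labels are exactly $Y$ contribute. The coefficient is

$$
\phi_Y=\sum_{\mathbf x}\psi_{Y,\mathbf x}\prod_{y\in Y_A}W_{yx_y}\prod_{y\in Y_B}\overline{W'_{yx_y}} .
$$

To justify this expansion, truncate the output of every call to finitely many sectors. The coefficient does not change once these sectors contain $Y$, and the truncation is removed by dominated convergence. Different $Y$ give different characters, so Bessel's inequality yields $\sigma\ge\sum_Y\mathbb E|\phi_Y\rangle\langle\phi_Y|$.

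For a vector $\chi$ on $ABR$, put $\xi_Y=\sum_{\mathbf x}\langle\chi|\psi_{Y,\mathbf x}\rangle|\mathbf x\rangle$. Suppose $Y$ has no label in a root sector, and has $n_N$ labels in sector $N$. The blocks of a scrambler are independent, so the tensor product of Eq. (B1) over sectors gives

$$
\mathbb E|\langle\chi|\phi_Y\rangle|^2\ge\frac{\|\Pi\xi_Y\|^2}{d_Y}\prod_N\prod_{i<n_N}\Big(1+\frac iD\Big)^{-1}\ge(1-\delta)\frac{\|\Pi\xi_Y\|^2}{d_Y}.
$$

For every other $Y$ the right side is zero. Summing over $Y$ and comparing with Eq. (B2) proves the lemma. ∎

## Appendix C: Proof of Lemma 2

We may assume $a,b\ge1$. Let $\kappa_{ij}$ contract the $i$th of the first $a$ factors with the $j$th of the last $b$ factors. Direct calculation gives $\kappa_{ij}\kappa_{ij}^\dagger=d\,\mathbb I$. It also gives $\|\kappa_{ij}\kappa_{i'j'}^\dagger\|=1$ when the two pairs share exactly one factor. Put $\Omega_{ij}=\kappa_{ij}^\dagger\kappa_{ij}$ and $\Omega=\sum_{i,j}\Omega_{ij}$. The kernel of $\Omega$ is the traceless subspace.

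We bound the gap of $\Omega$ by squaring it, as in Knabe's method [17]. First, $\Omega_{ij}^2=d\,\Omega_{ij}$. Second, terms on disjoint pairs commute, so their products are positive semidefinite. Third, for pairs that share one factor and any vector $\zeta$,

$$
|\langle\zeta|\Omega_{ij}\Omega_{i'j'}|\zeta\rangle|\le\|\kappa_{ij}\zeta\|\,\|\kappa_{i'j'}\zeta\|\le\tfrac12\langle\zeta|\Omega_{ij}+\Omega_{i'j'}|\zeta\rangle .
$$

Each pair shares a factor with $a+b-2$ others. Hence $\Omega^2\ge(d-a-b)\Omega$, and therefore

$$
\Omega\ge(d-a-b)(\mathbb I-\Pi_0).\tag{C1}
$$

On $\mathcal F^{\otimes a}\otimes(\mathcal F^*)^{\otimes b}$, each $\kappa_{ij}$ restricts to the corresponding contraction in dimension $f$. For these restricted maps and fixed $i$, the operator $\sum_j\kappa_{ij}^\dagger\kappa_{ij}$ has the same norm as the $b\times b$ block matrix $[\kappa_{ij}\kappa_{ij'}^\dagger]_{j,j'}$. The diagonal blocks are $f\,\mathbb I$ and the others have norm one, so this norm is at most $f+b-1$.

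Summing over $i$ gives $\langle\xi|\Omega|\xi\rangle\le a(f+b)$. Together with Eq. (C1), this proves the lemma. ∎
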